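# Probabilistic covering knapsack with independent non-negative coefficients: a bicriteria (2+δ)-approximation that is optimal under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

The probabilistic covering knapsack problem asks for a cheapest set of items whose random coefficients fall short of a demand with probability at most $\epsilon$. For independent normal coefficients the constraint is conic quadratic, and Atamtürk and Bhardwaj (2015) study it through supermodularity.

We determine the approximability of the problem for arbitrary independent, non-negative, finitely supported coefficients, when the demand is kept exact and only a relative error in $\epsilon$ is allowed. For every fixed $\delta>0$ we find a set of cost at most $2+\delta$ times the optimum and failure probability at most $(1+\delta)\epsilon$, in time polynomial in the input size and $1/\epsilon$. Under the Exponential Time Hypothesis (ETH), the ratio $2-\delta$ is impossible in such time, even if $\epsilon$ may be exceeded by any constant factor. In quasi-polynomial time the ratio $1+\delta$ can be achieved with failure probability $(1+\delta)\epsilon$.

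## 1. Introduction

Let $N$ be a set of $n$ items with random coefficients $X_i$ and costs $c_i\ge0$. Sums over $S\subseteq N$ are written $X(S)$, $c(S)$, and so on. The *risk* of $S$ for a demand $d$ is
$$r(S):=\Pr\big(X(S)<d\big).$$
Given $0<\epsilon<1/2$, the *probabilistic covering knapsack problem* is
$$\mathrm{OPT}:=\min\{c(S): r(S)\le\epsilon,\ S\subseteq N\}.\tag{1}$$

This constraint motivates the work of Atamtürk and Bhardwaj [1]. They replace it by the requirement that the mean of $X(S)$ exceed $d$ by $\Omega$ standard deviations. The replacement is exact for independent normal coefficients. With $\Omega=\sqrt{(1-\epsilon)/\epsilon}$ it is safe for all distributions, but its cost can exceed OPT by an unbounded factor. For instance, an item that equals $d$ with probability $1-\epsilon$ and $0$ otherwise is feasible for (1), whereas the conic model values it at zero.

We ask what can be guaranteed for (1) itself. Throughout, the $X_i$ are **independent and take finitely many non-negative integer values**, listed with their rational probabilities. The demand is an integer and (1) is feasible. We denote the input size by $s$ and put $\Lambda:=1+\ln\ln(2/\epsilon)$.

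Some error in the risk is unavoidable. Given positive integers $a_i$, let $d=1+\sum a_i$ and $\epsilon=1/4$. Take free items uniform on $\{0,2a_i\}$, a free item uniform on $\{0,d\}$, and an item of cost one that always equals $d$. Then $\mathrm{OPT}=0$ if and only if the $a_i$ cannot be split into two parts of equal sum. Since $\epsilon$ is usually small, the error should be relative. We call $S$ an *$(\alpha,\Gamma)$-solution* if
$$c(S)\le\alpha\,\mathrm{OPT}\quad\text{and}\quad r(S)\le\Gamma\epsilon .$$
The demand is never relaxed. Constants in $O(\cdot)$, including exponents, may depend on the accuracy $\delta$.

**Theorem 1.** *For every fixed $\delta>0$, a $(2+\delta,1+\delta)$-solution can be found deterministically in time $2^{O(\Lambda^4)}s^{O(1)}$.*

This time is polynomial in $s$ and $1/\epsilon$. It is polynomial in $s$ alone when $\ln(1/\epsilon)\le\exp((\ln s)^{1/4})$, which includes all inverse quasi-polynomial risks.

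**Theorem 2.** *Assume ETH, and fix $0<\delta<1$ and $\Gamma\ge1$. No algorithm finds a $(2-\delta,\Gamma)$-solution in time $F(\epsilon)s^{O(1)}$, for any computable function $F$.*

**Theorem 3.** *For every fixed $\delta>0$, a $(1+\delta,1+\delta)$-solution can be found deterministically in time $2^{O(\Lambda^4)}s^{O(\Lambda)}$.*

Since $\Lambda=O(\log s)$, the last bound is quasi-polynomial for every $\epsilon$. Hence Theorem 2 cannot be turned into NP-hardness unless NP has quasi-polynomial algorithms. The dependence on $\delta$ is large, and we make no claim of practical efficiency.

*Relevant literature.* Polyhedral results for the conic models of covering and packing appear in [1,2]. Approximation algorithms have mostly concerned packing. For two-point sizes, Kleinberg et al. [9] obtain the ratio $O(\log(1/\epsilon))$, and a constant ratio if the capacity is relaxed or the risk may grow to $\epsilon^{1-\delta}$. Goel and Indyk [6] and Goyal and Ravi [7] give approximation schemes for Poisson and normal sizes, respectively. Bhalgat et al. [3] and Li and Yuan [13] allow arbitrary independent distributions, but relax both the right-hand side and the risk. De [5] keeps the right-hand side exact, with an additive error in the risk, for Bernoulli sizes, a common support of bounded size, or bounded kurtosis. For covering, Xie and Ahmed [16] obtain bicriteria guarantees with a relative error in the risk. They scale up a solution of a convex relaxation, which 0–1 bounds do not permit. We know of no earlier constant ratio for (1) with general independent distributions, exact demand and relative error in the risk.

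Several of our tools are standard. Logarithmic Laplace transforms are used as effective sizes in [9,14]. Fixing a set of items and constraining the others by the residual demand is the idea behind pack and knapsack-cover inequalities [1,4]. The use of Poisson approximation in Section 3.4 follows [13], and Lemma 11 is a form of the approximate Pareto sets of [15].

*Outline.* Section 2 splits the risk into $O(\Lambda)$ stages and a bounded remainder. Section 3 shows that approximately duplicating an optimal solution controls all stages at once, and that $O(\Lambda)$ linear covering inequalities certify this. Section 4 gives the algorithms, and Section 5 proves the lower bound.

## 2. Decomposition of the risk

Fix an optimal set $S^*$. It suffices to prove Theorems 1 and 3 with $\delta$ multiplied by an absolute constant. In Sections 2–4 we assume:

(A.1) $1/\delta$ is an integer, and $\delta\le1/10$;

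(A.2) all costs are positive, and $c(S^*)\le1$;

(A.3) a set $H_0\subseteq S^*$ is known, and every item outside $H_0$ costs at most $\delta$.

If $\mathrm{OPT}=0$, the set of free items is optimal; we always keep it as a candidate. Otherwise, by trying polynomially many scalings, arrange that $1-2\delta\le\mathrm{OPT}\le1-\delta$. Adding $\delta/n$ to each cost gives (A.2). For (A.3), enumerate the fewer than $1/\delta$ items of $S^*$ that cost more than $\delta$, and delete all other such items.

Put
$$\rho:=\delta/5,\qquad \sigma:=\delta^2/40 .$$
Let $\ell_*$ be a sufficiently large constant depending only on $\delta$. Numerical inequalities that hold for all large $\ell$ will be used freely for $\ell\ge\ell_*$. Let $m=O(\Lambda)$ be the least positive integer with $(1+\sigma)^m\ell_*\ge\ln(1/\epsilon)$, and define
$$\ell_t:=(1+\sigma)^{m-t}\ell_*\quad(0\le t\le m),\qquad \beta:=\delta/m,\qquad k:=1/\beta .$$
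An item is *small* if $c_i\le\beta$ and *large* otherwise. The set $S^*$ has at most $k$ large items.

For $\lambda\ge0$ let $\psi_i(\lambda):=-\ln\mathbb E e^{-\lambda X_i}$ and $\psi_S:=\sum_{i\in S}\psi_i$. These functions are concave, non-decreasing and zero at zero. Markov's inequality gives
$$\Pr(X(S)<z)\le\exp\big(\lambda z-\psi_S(\lambda)\big).\tag{2}$$
Logarithms and exponentials are evaluated to polynomially many bits. The estimates below have ample slack for these errors, which we suppress.

### 2.1. Efficient items

We first buy the items that are very effective for their cost. Those among them that lie outside $S^*$ provide a reliable surplus.

**Lemma 4.** *Let $E$ be a set of items of cost at most $\gamma\le1$ each, and let $\ell>0$. One can list $O(1/\gamma)$ pairs $(P,y)$, with $P\subseteq E$ and $y\ge0$, one of which satisfies:*

(i) $c(P\setminus S^*)\le3\gamma$;

(ii) $\Pr(X(P\setminus S^*)<y)\le e^{-3\ell}$;

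(iii) $\psi_i(\ell/z)\le8\ell c_i/\gamma$ *for all $i\in E\setminus P$ and all positive $z\ge y$.*

**Proof.** Let $\theta=4\ell/\gamma$. For each $i$, find by bisection $\lambda_i$ with $\theta c_i\le\psi_i(\lambda_i)\le2\theta c_i$, or set $\lambda_i=\infty$. The latter choice is allowed when $\psi_i\le2\theta c_i$ everywhere.

Sort $E$ by non-decreasing $\lambda_i$ and cut it into consecutive blocks of cost in $[\gamma,2\gamma)$, the last possibly cheaper. List the non-empty prefixes $P$ of at most $1/\gamma+2$ blocks, each with $y=\ell/\bar\lambda$, where $\bar\lambda=\max_{i\in P}\lambda_i$. Also list $(E,0)$. All these pairs satisfy (iii).

If $c(E\setminus S^*)<\gamma$, take $(E,0)$. Otherwise take the first prefix with $c(P\setminus S^*)\ge\gamma$. It is listed, by (A.2), and satisfies (i). If $y=0$, then (ii) is trivial. If $y>0$, then $\psi_{P\setminus S^*}(\bar\lambda)\ge\theta\gamma=4\ell$, and (2) gives (ii). $\square$

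### 2.2. Chains

**Definition 1.** Let $H\supseteq H_0$, and let $E_0$ be the set of small items outside $H$. A *chain* over $H$ is a sequence $(P_t,y_t)$, $t=1,\dots,m$. Here $(P_t,y_t)$ is taken from the list of Lemma 4 for $E=E_{t-1}$, $\gamma=\beta$, $\ell=\ell_t$, and $E_t:=E_{t-1}\setminus P_t$. The chain is *good* if every pair satisfies (i)–(iii).

There are $(2m)^{O(m)}$ chains over $H$, and at least one is good. Given a chain, put $A_t:=H\cup P_1\cup\dots\cup P_t$ and $S_t:=S\setminus A_t$ for any set $S$. Define non-increasing functions of $z\ge0$ by
$$g_0(z):=\frac{\Pr(X(H)+z<d)}{\epsilon},\qquad h_t(z):=\mathbb E\,g_{t-1}(z+X(P_t)),\qquad g_t:=\min\{h_t,e^{\ell_t}\}.$$
Note that $h_t\le e^{\ell_{t-1}}=e^{(1+\sigma)\ell_t}$. If $S\supseteq A_m$, then $\mathbb E g_{t-1}(X(S_{t-1}))=\mathbb E h_t(X(S_t))$. Therefore
$$\frac{r(S)}{\epsilon}=\sum_{t=1}^m r_t(S)+\mathbb E\,g_m(X(S_m)),\qquad r_t(S):=\mathbb E\big(h_t(X(S_t))-e^{\ell_t}\big)^+ .\tag{3}$$
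For $S^*$, monotonicity and induction give
$$\mathbb E g_t(X(S^*_t))\le\mathbb E h_t(X(S^*_t))\le\mathbb E g_{t-1}(X(S^*_{t-1}))\le1.\tag{4}$$

These functions are built by $O(n+m)$ convolutions with one item and truncations. After each operation, round the positive values up to powers of $1+\zeta$, where $\zeta$ is a small multiple of $\delta/(n+m)$. Positive values have polynomially bounded logarithms, so the rounded functions have polynomially many steps. Thus $h_t$, and likewise any $r(S)$, can be estimated from above within a factor $1+\delta$ in polynomial time; see also [12].

In particular, we can compute an integer $z_t\ge0$ with $h_t(z_t)\le e^{\ell_t}$ and $h_t(z)>e^{\ell_t}/2$ for all $z\in[0,z_t)$. If $z_t=0$, then $r_t\equiv0$. Otherwise we call stage $t$ *active* and define its *residual demand* as $\tau_t:=\max\{z_t,y_t\}$. Then
$$r_t(S)\le\mathbb E\big[h_t(X(S_t));\,X(S_t)<\tau_t\big]\le e^{(1+\sigma)\ell_t}\Pr(X(S_t)<\tau_t).\tag{5}$$

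**Proposition 5.** *At every active stage of a good chain, $\Pr(X(S_t^*)<\tau_t)\le4e^{-\ell_t}$.*

**Proof.** If $\tau_t=z_t$, use (4) and Markov's inequality. If $\tau_t=y_t$, let $\bar h(z)=\mathbb E g_{t-1}(z+X(P_t\cap S^*))$. By Lemma 4(ii),
$$e^{\ell_t}/2<h_t(0)\le\bar h(y_t)+e^{\ell_{t-1}-3\ell_t},$$
so $\bar h(y_t)\ge e^{\ell_t}/4$. By (4), $\mathbb E\bar h(X(S_t^*))=\mathbb E g_{t-1}(X(S^*_{t-1}))\le1$, and Markov's inequality applies again. $\square$

In view of (5), we need to improve slightly on the exponent that $S^*$ achieves, at all stages simultaneously.

## 3. Duplication

Fix $H$ and a good chain over it. Let $B$ and $C^*$ be the sets of large and small items of $S^*\setminus H$, respectively. Define vectors $a_t$ by
$$a_{it}:=\psi_i(\ell_t/\tau_t)/\ell_t\quad\text{if $t$ is active and $i\in E_t$},$$
and $a_{it}:=0$ otherwise. Lemma 4(iii) gives $0\le a_{it}\le Kc_i$ with $K:=8/\beta$.

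### 3.1. Small items

Let $\xi:=\sigma/(2K)$ and $q:=\lceil8Km/\sigma\rceil$. Let $\mathcal U$ consist of the sets
$$U(\pi,\theta):=\Big\{i\in E_0:\sum_t\pi_ta_{it}\ge\theta c_i\Big\},$$
where $\pi_1,\dots,\pi_m\in[0,1]$ and $\theta\in(0,K]$ are multiples of $1/q$. There are $(2m)^{O(m)}$ such sets. Either one of them is rich in items of $S^*$, or the effect of $C^*$ can be multiplied at proportional cost.

**Proposition 6.** *For $1\le\alpha\le3$, one of the following holds:*

(i) *some $U\in\mathcal U$ has $c(U)\le\alpha\,c(U\cap S^*)-\xi$;*

(ii) *some $C$ with $C^*\subseteq C\subseteq E_0$ has $c(C)\le\alpha c(C^*)+\delta$ and $a_t(C)\ge\alpha a_t(C^*)-\sigma$ for all $t$.*

**Proof.** Suppose (i) fails. Consider the polytope of vectors $x\in[0,1]^{E_0\setminus S^*}$ of cost at most $(\alpha-1)c(C^*)$.

Take a probability vector $\pi$ and round its entries down to multiples of $1/q$, obtaining $\pi'$. Let $f_i$ be $\sum_t\pi'_ta_{it}/c_i$, rounded down in the same way. Then
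$$0\le\sum_t\pi_ta_{it}/c_i-f_i\le(Km+1)/q\le\sigma/4 .$$
Fill $x$ greedily in order of non-increasing $f_i$. For every $U=U(\pi',\theta)$,
$$\sum_{i\in U\setminus S^*}c_ix_i=\min\{c(U\setminus S^*),(\alpha-1)c(C^*)\}\ge(\alpha-1)c(U\cap S^*)-\xi .$$
Summing over $\theta$ and dividing by $q$ gives $\sum_if_ic_ix_i\ge(\alpha-1)\sum_{i\in C^*}f_ic_i-K\xi$. As $c(C^*)\le1$, it follows that
$$\sum_t\pi_t\Big(\sum_ia_{it}x_i-(\alpha-1)a_t(C^*)+\sigma\Big)\ge0 .$$

By the minimax theorem, a single $x$ in the polytope makes all $m$ brackets non-negative. A cheapest vertex of the region that these $m$ inequalities cut from the unit cube has at most $m$ fractional coordinates. Round them up, at extra cost at most $m\beta=\delta$, and add $C^*$. $\square$

### 3.2. Large items

**Definition 2.** The *type* of a large item $i\notin H$ consists of $\lfloor\log_{1+\delta}c_i\rfloor$ and the integers
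$$\Big\lfloor\log_{1+1/k}\Big(\Pr(X_i<j\sigma\tau_t/k)+e^{-3\ell_t}/k\Big)\Big\rfloor,\qquad t\text{ active},\quad 1\le j\le k/\sigma .$$
A type is *rare* if fewer than $3k$ items have it. A *copy* of $D\subseteq B$ is the image of $D$ under a type-preserving injection.

There are $2^{O(m^3)}$ types, because a type has $O(m^2)$ coordinates with $2^{O(m)}$ values each.

**Lemma 7.** *If $D'$ is a copy of $D\subseteq B$, stage $t$ is active and $z\le\tau_t$, then*
$$\Pr(X(D')<z)\le e\Pr(X(D)<z+\sigma\tau_t)+e^{1-3\ell_t}.$$

**Proof.** Let $\hat X_i$ be $\min\{X_i,\tau_t\}$ rounded down to a multiple of $\sigma\tau_t/k$. If $i$ and $i'$ have the same type, then for every real $v$,
$$\Pr(\hat X_{i'}<v)\le(1+1/k)\big(\Pr(\hat X_i<v)+e^{-3\ell_t}/k\big).$$
This inequality persists when an independent variable is added to both $\hat X_i$ and $\hat X_{i'}$. Replacing the at most $k$ summands one at a time gives
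$$\Pr(\hat X(D')<z)\le e\big(\Pr(\hat X(D)<z)+e^{-3\ell_t}\big).$$
Finally, $\hat X(D')\le X(D')$, and $\hat X(D)<z\le\tau_t$ implies $X(D)<z+\sigma\tau_t$. $\square$

### 3.3. Bounding the stages

Two copies are not quite enough.

**Example.** An item that equals $d$ with probability $1-\epsilon$, and $0$ otherwise, has risk $\epsilon$. Take two similar items with value $d-1$ in place of $d$. Together they have risk almost $2\epsilon$, however large $d$ is.

We show that a third copy of a small part of $B$ removes such losses at all stages. This requires a tail bound that loses only a constant factor in probability. For $w>0$ and $\nu\ge0$ let
$$\phi_i(\nu,w):=-\ln\mathbb E\big[e^{-\nu X_i/w};\,X_i<w\big]\in[0,\infty].$$
As in (2), $\Pr(X(D)<w)\le e^{\nu-\phi_D(\nu,w)}$ for every set $D$.

**Lemma 8.** *For every set $D$ and all $w,\ell>0$, there is an integer $\nu\in[0,\ell+1]$ with*
$$e^{\nu-\phi_D(\nu,w)}\le2e\Pr(X(D)<8w)+e^{1-3\ell}.$$

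**Proof.** Write $\phi(\nu)=\phi_D(\nu,w)$ and $Y=X(D)/w$. If $\phi(0)=\infty$, take $\nu=0$. Otherwise let $\Pr_\nu$ have density $e^{\phi(\nu)-\nu Y}$ on the event that $X_i<w$ for all $i\in D$, and zero elsewhere. Under $\Pr_\nu$, the variable $Y$ is a sum of independent variables in $[0,1]$. Its mean $\phi'(\nu)$ is continuous and non-increasing in $\nu$, and bounds its variance.

If $\phi'(\ell)\ge4$, then $e^{\ell-\phi(\ell)}\le e^{-3\ell}$. If $\phi'(0)\le4$, then Markov's inequality gives $\Pr(Y<8)\ge e^{-\phi(0)}/2$. In the remaining case, choose $\nu\in(0,\ell)$ with $\phi'(\nu)=4$. Chebyshev's inequality gives $\Pr_\nu(1<Y<7)\ge5/9$, so $\Pr(Y<8)\ge e^{\nu-\phi(\nu)}/2$.

In each case, rounding $\nu$ up multiplies $e^{\nu-\phi(\nu)}$ by at most $e$. $\square$

For active $t$, put $w_t:=2\rho\tau_t$, and let $\nu_t$ be given by Lemma 8 for $C^*\cap E_t$, $w_t$ and $\ell_t$. Define $b_{it}:=\phi_i(\nu_t,w_t)$ for $i\in E_t$, and $b_{it}:=0$ otherwise.

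**Proposition 9.** *There is $Z\subseteq B$ with $c(Z)\le2\delta$ such that $\sum_tr_t(S)\le\delta$ for every $S\supseteq A_m$ with the following properties:*

(i) *$S$ contains two copies $B',B''$ of $B$ and a copy $Z'$ of $Z$, pairwise disjoint;*

(ii) *$a_t(S)\ge(2+\delta)a_t(C^*)-2\sigma$ for all active $t$;*

(iii) *$b_t(S)\ge\min\{b_t(C^*),5\ell_t\}-1$ for all active $t$.*

**Proof.** Call an active stage *ordinary* if $a_t(C^*)\ge\rho$, and *special* otherwise. The set $Z$ is chosen in Step 3, independently of $S$. In Steps 1 and 2 we fix an active stage and write $\ell,\tau,w,h$ for $\ell_t,\tau_t,w_t,h_t$. Put
$$p=a_t(C^*),\qquad D^*=C^*\cap E_t,\qquad D=S\cap E_t .$$
Then $S_t^*=B\cup D^*$, and $S_t$ contains the disjoint sets $B',B'',Z',D$.

*Step 1: ordinary stages.* Since $\mathbb Ee^{-\ell X(D^*)/\tau}=e^{-p\ell}$,
$$\Pr\big(X(D^*)\le(p+\sigma)\tau\big)\ge e^{-p\ell}-e^{-(p+\sigma)\ell}\ge e^{-p\ell}/2 .$$
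Independence and Proposition 5 give
$$\Pr\big(X(B)<(1-p-\sigma)\tau\big)\le8e^{-(1-p)\ell}.\tag{6}$$
Let $v=\max\{0,1-p-2\sigma\}$. By Lemma 7,
$$\Pr(X(B')<v\tau)\le e^{-v\ell},\tag{7}$$
and so $\mathbb Ee^{-\ell X(B')/\tau}\le2e^{-v\ell}$. The same holds for $B''$. Now (2) and (ii) yield
$$\Pr(X(S_t)<\tau)\le4e^{(1-2v-(2+\delta)p+2\sigma)\ell}\le4e^{-(1+\delta p-6\sigma)\ell}.$$
At an ordinary stage $\delta p\ge8\sigma$. Hence $r_t(S)\le4e^{-\sigma\ell_t}$ by (5).

*Step 2: one special stage.* Here $v\ge1-2\rho\ge0.9$. Thus $\tau-w\ge0.9\tau$, and (7) gives
$$\Pr(X(B')<\tau-w)\le e^{-0.9\ell},\qquad\Pr(X(B'')<\tau-w)\le e^{-0.9\ell}.\tag{8}$$
The event that both copies are below $\tau-w$ contributes at most $e^{(1+\sigma-1.8)\ell}\le e^{-\ell/2}$ to the middle term of (5).

Otherwise, up to exchanging $B'$ and $B''$, the event $X(S_t)<\tau$ requires
$$\tau-w\le X(B'')<\tau,\qquad X(B')<w,\qquad X(D)<w,\qquad X(Z')<w .$$
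These four events are independent, and on their intersection $h(X(S_t))\le h(\tau/2)$. By Lemma 7, and by Lemma 8 with (iii),
$$\Pr(X(B')<w)\le e\Pr(X(B)<2w)+e^{1-3\ell},$$
$$\Pr(X(D)<w)\le2e^2\Pr(X(D^*)<8w)+e^{2-3\ell}.$$
As $10w\le\tau/2$, the product of these two probabilities is at most
$$2e^3\Pr(X(S_t^*)<\tau/2)+4e^{3-3\ell}.$$
By (4), $h(\tau/2)\Pr(X(S_t^*)<\tau/2)\le1$. So the product times $h(\tau/2)$ is at most $50$, and
$$r_t(S)\le e^{-\ell_t/2}+50\big[\Pr(X(B')<\tau_t)+\Pr(X(B'')<\tau_t)\big]\Pr(X(Z')<w_t).\tag{9}$$

*Step 3: the choice of $Z$.* If no stage is special, take $Z=\emptyset$. Otherwise let $u$ be a special stage with the largest residual demand. By (6), $\Pr(X(B)<0.9\tau_u)\le e^{-0.9\ell_u}$.

Using (A.2) and (A.3), partition $B$ into $1/\delta$ possibly empty sets of cost at most $2\delta$ each. By independence, one of them, which we call $Z$, has
$$\Pr(X(Z)<0.9\delta\tau_u)\le e^{-0.9\delta\ell_u}.$$
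For every special $t$ we have $w_t+\sigma\tau_u\le2w_u\le0.9\delta\tau_u$. Lemma 7 at stage $u$ therefore gives
$$\Pr(X(Z')<w_t)\le6e^{-0.9\delta\ell_*}.\tag{10}$$

*Step 4: summation.* Call a special stage $t$ *covered* if some special stage $t'$ has $\ell_{t'}\ge2\ell_t$ and $\tau_{t'}>0.9\tau_t$. In that case $X(S_t)<\tau_t$ forces $X(B')$ or $X(B'')$ below $\tau_t/2\le0.9\tau_{t'}$. By (8) at $t'$, this has probability at most $2e^{-1.8\ell_t}$. Thus $r_t(S)\le2e^{-\ell_t/2}$.

List the other special stages as $t_1,t_2,\dots$ in increasing order of $\ell_t$. Let $j>1/\sigma$ and $j'=j-1/\sigma$. Then $\ell_{t_j}\ge2\ell_{t_{j'}}$. Since $t_{j'}$ is not covered, $\tau_{t_j}\le0.9\tau_{t_{j'}}$. By (8) at $t_{j'}$, the last term of (9) at $t_j$ is at most $100\exp(-0.9\ell_{t_{j'}})$. For $j\le1/\sigma$, bound that term using (10). Altogether,
$$\sum_tr_t(S)\le104\sum_{j\ge0}e^{-\sigma(1+\sigma)^j\ell_*}+\frac{600}{\sigma}\,e^{-0.9\delta\ell_*}.$$
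The right side does not depend on $m$, and it is at most $\delta$ for large $\ell_*$. $\square$

### 3.4. The remainder

The function $g_m$ is bounded by the constant $e^{\ell_*}$, so an additive approximation of distributions suffices for the last term of (3). We use Le Cam's theorem [11]. Let $J_i\ge0$ be independent, and let $T(z)=\sum_i\Pr(J_i\ge z)$ for $z>0$. Then $\sum_iJ_i$ is within total variation distance $\sum_i\Pr(J_i>0)^2$ of the compound Poisson law whose intensity has tail function $T$.

**Proposition 10.** *One can list $s^{O(1)}$ patterns, each consisting of a set $Q\subseteq N\setminus A_m$ and $O(1)$ non-negative vectors, such that one pattern has the following properties. First, $c(Q\setminus S^*)\le3\delta$, and $v(S^*)=O(1)$ for each of its vectors $v$. Second, every $S\supseteq Q$ with $v(S)\ge v(S^*)-1$ for all these vectors satisfies $\mathbb Eg_m(X(S_m))\le1+\delta$.*

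**Proof.** Define the constants
$$\eta=\delta e^{-\ell_*}/7,\qquad\ell=\ln(1/\eta),\qquad K_0=16\ell/\delta,\qquad\kappa=\eta/(20K_0),\qquad M_0=K_0/\kappa .$$
Apply Lemma 4 to $E=N\setminus A_m$ with $\gamma=\delta$ and this $\ell$, and let $(P,y)$ satisfy its conclusions. Write $X_i=J_i+Y_i$, where $J_i=X_i$ if $X_i>\kappa y$ and $J_i=0$ otherwise. For $i\in E\setminus P$ and $y>0$,
$$\mathbb E\min\{X_i/y,1\}\le2\psi_i(1/y)\le K_0c_i .$$
Hence $\mathbb EY_i\le K_0c_iy$ and $p_i:=\Pr(J_i>0)\le M_0c_i$. These two bounds also hold for $y=0$, by letting $z\downarrow0$ in Lemma 4(iii).

Call $i\in E\setminus P$ *light* if $p_i\le\eta/M_0$. Let $Q$ consist of $P$ and the at most $M_0^2/\eta$ items of $S_m^*\setminus P$ that are not light. Let $L^*$ and $L$ be the sets of light items of $S^*$ and $S$. Let $T^*$ and $T$ be the tail functions formed from their variables $J_i$; note that $T^*\le M_0$. For $1\le j\le T^*(0+)/\eta$, let $\omega_j$ be the largest $z$ with $T^*(z)\ge j\eta$. It is a support point of some $X_i$.

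The vectors of the pattern vanish outside the light items. On the light items their entries are $\Pr(J_i\ge\omega_j)/\eta$, one vector for each $j$, and also $4\mathbb EY_i/y$ if $y>0$. Enumerating $(P,y)$, $Q$ and the $\omega_j$ gives $s^{O(1)}$ patterns. The first property is immediate, and we turn to the second.

*The variables $Y_i$.* Let $\mu=\mathbb EY(L^*)\le K_0y$. We claim that each of the events
$$Y(L^*)>\mu+y/2,\qquad Y(L)<\mu-y/2,\qquad X(Q\setminus S^*)<y\tag{11}$$
has probability at most $\eta$. This is trivial for $y=0$, and for the third event it follows from Lemma 4(ii). The variance of a sum of $Y_i$ is at most $\kappa y$ times its mean. So Chebyshev's inequality bounds the first probability by $4\kappa K_0$. By hypothesis, $\mathbb EY(L)=\mu-y/2+\Delta$ with $\Delta\ge y/4$. Thus the second probability is at most $\kappa y(K_0y+\Delta)/\Delta^2\le20\kappa K_0=\eta$.

*The variables $J_i$.* The hypothesis gives $T(\omega_j)\ge(j-1)\eta$, and therefore $T\ge T^*-2\eta$ everywhere. Replace the smallest values of the $J_i$, $i\in L$, by zero so that the tail function becomes $\min\{T,M_0\}$, randomizing independently at the boundary value. This only decreases $J(L)$.

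Each of the two sums is now within distance $\eta$ of its compound Poisson law. Replacing $T^*$ by $(T^*-2\eta)^+$ removes intensity at most $2\eta$, so it changes that law by at most $2\eta$. A larger tail function gives a stochastically larger compound Poisson law. Consequently, for every $z$,
$$\Pr(J(L)<z)\le\Pr(J(L^*)<z)+4\eta .$$

Add the independent variable $X(Q\cap S^*)+\mu+y/2$ to both sums and use (11). This gives
$$\Pr(X(S_m)<z)\le\Pr(X(S_m^*)<z)+7\eta$$
for every $z$. Since $g_m$ is non-increasing with values in $[0,e^{\ell_*}]$, (4) yields $\mathbb Eg_m(X(S_m))\le1+7\eta e^{\ell_*}=1+\delta$. $\square$

## 4. Algorithms

The conditions of Propositions 9 and 10 are linear covering inequalities. The next lemma finds a set that meets them.

**Lemma 11.** *Given non-negative costs, $M$ vectors in $[0,\infty]^N$ and $R\ge2$, one can compute in time $s^{O(1)}(R\log(nR))^{O(M)}$ a family of sets with the following property. For every $W\subseteq N$, some member $S$ has $c(S)\le c(W)$ and $v(S)\ge\min\{v(W),R\}-1$ for each given vector $v$.*

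**Proof.** Cap the entries at $R$, and replace entries below $1/(2n)$ by zero. Place the items at the leaves of a binary tree of depth at most $h=\lceil\log_2(2n)\rceil$. At a leaf keep both subsets. At an inner node, form all unions of sets kept at its two children. Classify them by their $M$ sums on a geometric grid of ratio $1+1/(2Rh)$, with a separate class for zero, and keep a cheapest set in each class.

By induction, some set kept at the root costs at most $c(W)$ and has each modified sum at least $1-1/(2R)$ times that of $W$. The small entries lose at most $1/2$ in total, which gives the stated inequality. Each sum has $O(Rh\log(nR))$ classes. $\square$

### 4.1. Ratio two

**Proof of Theorem 1.** Let $\alpha=2+\delta$. We search a tree of sets $H$ with root $H_0$ and depth $\lceil3/\xi\rceil=O(m)$. For each chain over $H$, the children of $H$ include all sets $H\cup U$ with $U\in\mathcal U$, and all sets $H\cup\{i\}$ with $i$ of rare type. The family $\mathcal U$ and the types are defined for every chain, without reference to $S^*$.

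At each node and for each chain, enumerate the integers $\nu_t$, a set of at most $k$ types, and a pattern from Proposition 10. Put $F=A_m\cup Q$. Apply Lemma 11, with the costs on $F$ set to zero, to these $O(m)$ vectors:

- $a_t/\sigma$ and $b_t$, for all active $t$;
- twice the indicator vector of each selected type;
- the vectors of the pattern.

Choose $R=2^{O(m)}$ larger than $3K/\sigma$, $5\ell_0$, $6k$ and the bound on $v(S^*)$ in Proposition 10. The union of $F$ with any set in the resulting family is a *candidate*.

*Some candidate is good.* Consider the potential
$$\Phi(H):=c(H)+\alpha\,c(S^*\setminus H).$$
It is non-negative, and at most $\alpha$ at the root. At a node $H$, take a good chain. If an item of $B$ has a rare type, adding it to $H$ lowers $\Phi$ by at least $\beta\ge\xi$. If Proposition 6(i) holds, adding $U$ lowers $\Phi$ by at least $\xi$. So the tree contains a node with $\Phi(H)\le\alpha$ and a good chain for which neither move is available.

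At this node, take $C$ from Proposition 6(ii) and $Z$ from Proposition 9. No type in $B$ is rare, so there are copies $B_1$ of $B$ and $Z_1$ of $Z$ with $B,B_1,Z_1$ pairwise disjoint. The set
$$W:=C\cup B\cup B_1\cup Z_1$$
contains $S^*\setminus H$. A copy costs at most $1+\delta$ times its original, so $c(W)\le\alpha c(S^*\setminus H)+4\delta$.

Now take the correct $\nu_t$ and pattern, and select the types occurring in $B$. Lemma 11, applied to $W$, gives a candidate $S$ with
$$c(S)\le c(F\cup W)\le c(H)+c(W)+\sum_tc(P_t\setminus S^*)+c(Q\setminus S^*)\le\Phi(H)+10\delta\le2+11\delta .$$
By integrality, $S$ has at least as many items of each selected type as $W$. This is condition (i) of Proposition 9. The other vectors give conditions (ii) and (iii), and the hypothesis of Proposition 10. By (3), $r(S)\le(1+2\delta)\epsilon$.

Estimate the risk of every candidate from above within a factor $1+\delta$. Among the candidates with estimate at most $(1+\delta)(1+2\delta)\epsilon$, return a cheapest one in the original costs. Its cost is at most $(2+11\delta)\mathrm{OPT}/(1-2\delta)$.

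*Running time.* A node has $2^{O(m^3)}$ children, so the tree has $2^{O(m^4)}$ nodes. Each node makes $2^{O(m^4)}s^{O(1)}$ calls to Lemma 11. A call takes time $2^{O(m^2)}s^{O(1)}$, because $(\log n)^{j}\le2^{j^2+(\log\log n)^2}$ for all $j\ge0$. $\square$

### 4.2. Ratio one

If the large items are enumerated, no duplication is needed, because (2) is nearly sharp for sums of uniformly small terms. We prove this by Cramér's change of measure.

**Lemma 12.** *There is $\chi=\chi(\delta)\in(0,1]$ with the following property. Let $\ell\ge\ell_*$, $\Pr(X(D)<\tau)\le4e^{-\ell}$, and $\psi_i(\ell/\tau)\le8\chi\ell$ for all $i\in D$. Then $f(\nu):=\psi_D(\nu\ell/\tau)/\ell$ satisfies $(1+\delta)f(\nu)-\nu\ge1+\delta/2$ for some $\nu\in[0,4/\delta]$.*

**Proof.** Put $\bar\nu=4/\delta$ and $\theta=1-\delta/4$, so that $(1+\delta)\theta\ge1+\delta/2$. If $f(\bar\nu)\ge\theta\bar\nu$, take $\nu=\bar\nu$.

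Suppose not. We have $f'(0)=\mathbb EX(D)/\tau>\theta$, since otherwise Markov's inequality would give $\Pr(X(D)<\tau)\ge\delta/4$. So some $\nu\in(0,\bar\nu)$ has $f'(\nu)=\theta$ and $f(\nu)\le\bar\nu$. Let $\lambda=\nu\ell/\tau$, and tilt the law by the density $e^{\psi_D(\lambda)-\lambda X(D)}$. The summands stay independent, and $X(D)$ has tilted mean $\theta\tau$.

Write $\psi=\psi_i(\lambda)$. The tilted second moment of $\lambda X_i$ is at most $5\psi(1+\psi)$. For $\psi\le1$ this follows from $z^2e^{-z}\le1-e^{-z}$, which bounds the moment by $e^\psi-1$. For $\psi>1$ it follows because $\lambda X_i>\psi+z$ has tilted probability at most $e^{-z}$.

By concavity, $\psi\le8\bar\nu\chi\ell$. Hence, for small $\chi$ and large $\ell_*$, the tilted variance of $\lambda X(D)$ is at most
$$5\bar\nu\ell(1+8\bar\nu\chi\ell)\le(\delta/8)(\delta\ell/10)^2 .$$
By the inequalities of Markov and Chebyshev, the event
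$$X(D)<\tau,\qquad\lambda X(D)\ge(\nu\theta-\delta/10)\ell$$
has tilted probability at least $\delta/4-\delta/8$. Undoing the tilt gives
$$4e^{-\ell}\ge(\delta/8)\,e^{(\nu\theta-\delta/10-f(\nu))\ell}.$$
Thus $f(\nu)\ge1-\delta/5+\nu\theta$, which implies the claim. $\square$

**Proof of Theorem 3.** Enumerate the $O(m)$ items of $S^*$ that cost more than $\chi\beta$, put them in $H_0$, and delete all other such items. There are $n^{O(m)}$ choices. Now $B=\emptyset$.

By Lemma 4(iii) and Proposition 5, Lemma 12 applies to $D=S_t^*$ at every active stage of a good chain. Round the resulting $\nu$ up to a multiple $\nu_t'$ of $\sigma$. Enumerate these numbers together with the chain, and redefine the non-zero entries of $a_t$ as
$$a_{it}:=\psi_i(\nu'_t\ell_t/\tau_t)/\ell_t .$$
By concavity, $a_{it}\le Kc_i$ with $K:=40/(\delta\beta)$. The proof of Proposition 6 uses only this bound.

Run the preceding algorithm with $\alpha=1+\delta$, omitting the types and the vectors $b_t$. The same potential argument gives a candidate $S$ of cost at most $1+11\delta$ that satisfies the hypothesis of Proposition 10 and has $a_t(S)\ge(1+\delta)a_t(C^*)-2\sigma$. By (2) and Lemma 12,
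$$\Pr(X(S_t)<\tau_t)\le e^{-(1+\delta/2-3\sigma)\ell_t}\le e^{-(1+2\sigma)\ell_t}.$$
Thus $\sum_tr_t(S)\le\sum_te^{-\sigma\ell_t}\le\delta$ by (5), and $r(S)\le(1+2\delta)\epsilon$ by (3). The running time is that of Theorem 1 multiplied by $n^{O(m)}$. $\square$

## 5. Lower bound

We show that one probabilistic constraint can simulate many deterministic covering constraints, each at its own scale of probability. The notation of Sections 2–4 is no longer in force.

A *binary constraint system* has variables over a finite alphabet $\Sigma$, and a constraint on each edge of a graph on these variables. We use the theorem of Guruswami et al. [8]:

> Under ETH there is a constant $\theta>0$ such that, for no computable $F$, can one distinguish in time $F(k_0)|\Sigma|^{O(1)}$ satisfiable binary constraint systems with $k_0$ variables from those in which every assignment violates at least a fraction $\theta$ of the constraints.

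**Proof of Theorem 2.** We may assume that $\Gamma$ is an integer. Fix an integer $p$ with $(1-\theta)^p<\delta$.

*A deterministic covering system.* A *group* is an ordered $p$-tuple of constraints. Let $k$ be the number of groups. For each group, create one item of unit cost for every assignment to its variables that satisfies its $p$ constraints. Let $Q=|\Sigma|^{2p}$.

We define $m=k^2$ rows $\sum_{i\in S}a_{ij}\ge Q$ with integer entries in $[0,Q]$. Each group has a row with entry $Q$ on its own items. For each pair of distinct groups, number the assignments to their common variables by distinct integers in $[0,Q]$, and let $\pi(i)$ be the number that item $i$ induces. The ordered pair $(G,G')$ has a row with entry $\pi(i)$ on the items of $G$ and $Q-\pi(i)$ on those of $G'$. All other entries are zero. This use of two opposite rows to test an equality is as in [10].

A satisfying assignment gives $k$ items that meet all rows. Conversely, a set that meets all rows contains an item of each group. If two groups have exactly one selected item each, their two rows force these items to agree on the common variables. So all such items extend to one assignment, which satisfies every constraint in their groups. In the unsatisfiable case there are at most $(1-\theta)^pk<\delta k$ such groups, and the set has more than $(2-\delta)k$ items.

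*One probabilistic constraint.* Put $D_j=(8kQ)^{m-j}$ for $1\le j\le m$, and $D_j=0$ for $j>m$. Define
$$q_1=1,\qquad q_{j+1}=\frac{q_j^{2k}}{2\Gamma km},\qquad \epsilon=\frac{q_m^{2k}}{4\Gamma m},\qquad d=QD_1 .$$
Each item independently draws a state $J_i\in\{1,\dots,m\}$ with $\Pr(J_i\ge j)=q_j$. In state $j$ its coefficient is $X_i=a_{ij}D_j+QD_{j+1}$. Then
$$J_i\le j\ \Rightarrow\ X_i\ge a_{ij}D_j,\qquad\quad J_i\ge j\ \Rightarrow\ X_i\le a_{ij}D_j+2QD_{j+1}.\tag{12}$$
Add an independent free item $0$. It equals $d-QD_j$ with probability $w_j=2\Gamma\epsilon/q_j^{2k}$, and equals $d$ otherwise. This is a distribution because $\sum_jw_j\le1/2$. For a set $S$ of unit-cost items,
$$r(S)\ge r(S\cup\{0\})=\sum_{j=1}^mw_j\Pr(X(S)<QD_j).$$

Suppose $|S|=k$ and $S$ meets all rows. By (12), $X(S)<QD_j$ requires some state to exceed $j$. Hence
$$r(S\cup\{0\})\le\sum_{j<m}w_j\,k\,q_{j+1}\le\epsilon .$$

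Suppose instead that $|S|\le2k$ and $S$ violates row $j$. With probability at least $q_j^{2k}$, all its states are at least $j$. In that event (12) gives
$$X(S)\le(Q-1)D_j+4kQD_{j+1}<QD_j .$$
Hence $r(S\cup\{0\})\ge w_jq_j^{2k}=2\Gamma\epsilon$.

In the satisfiable case, therefore, $\mathrm{OPT}\le k$, and every $(2-\delta,\Gamma)$-solution meets all rows with at most $(2-\delta)k$ unit-cost items. In the unsatisfiable case no set does so. We can thus distinguish the cases by running the supposed algorithm up to its time bound and checking its output against the rows.

The number $\epsilon$ depends only on $k\le k_0^{2p}$ and $\Gamma$. The instance is constructed in time $F'(k_0)|\Sigma|^{O(1)}$ for a computable $F'$. This contradicts the theorem of [8]. $\square$

Under ETH, Theorems 1 and 2 identify two as the threshold ratio for algorithms that run in time polynomial in $s$ and $1/\epsilon$ and exceed the risk by any fixed factor greater than one. We leave open whether the ratio $2+\delta$ is attainable in time polynomial in $s$ alone when $\ln(1/\epsilon)$ is as large as a power of $s$.

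## References

[1] A. Atamtürk, A. Bhardwaj, Supermodular covering knapsack polytope, Discrete Optim. 18 (2015) 74–86.

[2] A. Atamtürk, V. Narayanan, The submodular knapsack polytope, Discrete Optim. 6 (2009) 333–344.

[3] A. Bhalgat, A. Goel, S. Khanna, Improved approximation results for stochastic knapsack problems, in: Proc. SODA, 2011.

[4] R.D. Carr, L.K. Fleischer, V.J. Leung, C.A. Phillips, Strengthening integrality gaps for capacitated network design and covering problems, in: Proc. SODA, 2000.

[5] A. De, Boolean function analysis meets stochastic optimization: An approximation scheme for stochastic knapsack, in: Proc. SODA, 2018. arXiv:1712.00918.

[6] A. Goel, P. Indyk, Stochastic load balancing and related problems, in: Proc. FOCS, 1999.

[7] V. Goyal, R. Ravi, A PTAS for the chance-constrained knapsack problem with random item sizes, Oper. Res. Lett. 38 (2010) 161–164.

[8] V. Guruswami, B. Lin, X. Ren, Y. Sun, K. Wu, Parameterized inapproximability hypothesis under exponential time hypothesis, in: Proc. STOC, 2024.

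[9] J. Kleinberg, Y. Rabani, É. Tardos, Allocating bandwidth for bursty connections, SIAM J. Comput. 30 (2000) 191–217.

[10] A. Kulik, H. Shachnai, There is no EPTAS for two-dimensional knapsack, Inform. Process. Lett. 110 (2010) 707–710.

[11] L. Le Cam, An approximation theorem for the Poisson binomial distribution, Pacific J. Math. 10 (1960) 1181–1197.

[12] J. Li, T. Shi, A fully polynomial-time approximation scheme for approximating a sum of random variables, Oper. Res. Lett. 42 (2014) 197–202. arXiv:1303.6071.

[13] J. Li, W. Yuan, Stochastic combinatorial optimization via Poisson approximation, in: Proc. STOC, 2013. arXiv:1211.1149.

[14] A. Nemirovski, A. Shapiro, Convex approximations of chance constrained programs, SIAM J. Optim. 17 (2006) 969–996.

[15] C.H. Papadimitriou, M. Yannakakis, On the approximability of trade-offs and optimal access of web sources, in: Proc. FOCS, 2000.

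[16] W. Xie, S. Ahmed, Bicriteria approximation of chance-constrained covering problems, Oper. Res. 68 (2020) 516–533.
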